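# Template-Free Synthesis of Stochastic Invariants from Linear Repulsing Supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Novotný and Žikelić bound termination probabilities from below with a linear ranking supermartingale supported by stochastic invariants. Each invariant is justified by a linear repulsing supermartingale (LRepSM) with bounded differences. Their proof rule admits any number of invariants, but their synthesis procedure fixes a template for one and solves quadratic constraints. We ask how hard synthesis is when neither the number nor the shape of the invariants is fixed. We consider affine probabilistic programs with demonic nondeterminism and distributions of bounded support, and we let the LRepSMs support one another.

First, we decide in polynomial time whether some such certificate proves that the termination probability tends to 1 along a given ray of inputs. Second, on a single input, linear programming matches the failure bound of any proof by the original rule, up to a factor that depends only on the program. The running time is polynomial in the program, the input, and the bit lengths of the bound and of that proof's drift-to-difference ratios. Both results rest on a rigidity property forced by bounded differences.

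We also show that nearby problems are hard. With one LRepSM, existence of a certificate is $\exists\mathbb R$-complete. With any number of them it is undecidable for a single input, and it is undecidable for rays if differences are bounded only from above.

## 1. Introduction

*Probabilistic termination.* Many probabilistic programs terminate with a probability that is close to 1 but not equal to it. The method of Chatterjee, Novotný and Žikelić [8] handles them in two steps. A *ranking supermartingale* (RSM) shows that the program cannot run forever inside some set of configurations. *Repulsing supermartingales* (RepSMs) show that this set is a *stochastic invariant*, that is, it is left only with small probability. A RepSM is negative initially, non-negative outside the invariant, and decreases on average in steps of bounded size.

*Previous results: synthesis.* Given a polyhedral invariant, linear RSMs and linear RepSMs (LRepSMs) can be found by linear programming [4, 5, 8]. Finding the invariant too is harder, because its unknown coefficients get multiplied by unknown Farkas multipliers. In [8, Section 7] this problem is reduced, for a fixed template, to the existential theory of the reals, and more practical methods are left to future work. Later joint-synthesis algorithms cover richer certificates, but they also fix templates and solve non-linear constraints [2, 6].

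*The question.* The rule of [8, Theorem 2] combines any finite number of stochastic invariants. How hard is it to find out whether the method applies to a program *at all*, with no bound on the number or shape of the invariants? For ordinary polyhedral inductive invariants, the analogous problem was recently shown to be undecidable [15].

*Motivating example.* Consider the following program on the input $x=y=t=N$.

```
while t >= 0 do
  if x >= 0 and y >= 0
  then (x,y,t) := (x + Uniform[-2,3], y + Uniform[-2,3], t - 1)
  else skip fi
od
```

With the trivial pure invariant, an LRepSM in the sense of [8] must be non-negative wherever the program is stuck in the `skip` branch. This includes $(-1,2N+1,N)$ and $(2N+1,-1,N)$, so the LRepSM is non-negative at their midpoint, which is the input. However, $-x$ and $-y$ both decrease on average as long as *both* are negative. Together with the RSM $t$, they bound the probability of non-termination by $2e^{-N/9}$. We therefore allow LRepSMs to support one another. This extends the rule of [8], and the extension is what makes the search convex.

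*Our contributions.* We consider affine programs with demonic nondeterminism and distributions of bounded support. A *certificate* is a linear RSM together with finitely many mutually supporting LRepSMs with bounded differences.

1. *Rays of inputs.* We decide in polynomial time whether some fixed certificate gives a failure bound tending to $0$ on the inputs $x_0+Nv$ as $N\to\infty$. Two LRepSMs per transition always suffice (Theorem 2).
2. *Single inputs.* Suppose the rule of [8] proves a failure bound $p$, using any number of invariants of any shape and LRepSMs whose drift-to-difference ratios are at least $2^{-b}$. Then we obtain the bound $C_P\cdot p$ in time polynomial in the program, the input, $b$ and $\log(1/p)$. The constant $C_P$ may be large, but it depends only on the program (Theorem 3 and Corollary 1).
3. *Lower bounds.* We prove the remaining entries of the table below, which gives the complexity of deciding whether a certificate exists (Section 6).

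| | single input | ray of inputs |
|---|---|---|
| at most one LRepSM | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| any number of LRepSMs | undecidable | **polynomial time** |
| any number, differences bounded only above | undecidable | undecidable |

Both algorithms extend to lexicographic RSMs (Corollary 2).

## 2. Preliminaries

### 2.1 Programs

We use probabilistic transition systems [4] with nondeterminism. All numbers in a program are rational.

**Definition 1 (Program).** A *program* $P$ has finitely many locations, an initial location $\ell_0$, variables $x\in\mathbb R^d$, and a finite set $\mathcal T$ of transitions. A transition $\tau$ consists of:

- a source location $\ell_\tau$;
- a *guard* $G_\tau$, which is a non-empty closed polyhedron of points $z=(x,y)$, where $y$ is a vector of nondeterministically chosen values;
- finitely many *forks* $j$, each with a probability $p_j>0$, a target location $\ell_j$ and an affine update $x:=F_j(z,\xi)$, where $\sum_jp_j=1$.

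Here $\xi$ is a vector of fresh independent samples from distributions of bounded support. We are given its mean and the box $\Xi$ that is the convex hull of its support.

*Semantics.* A run on input $x_0$ starts in $(\ell_0,x_0)$. In a configuration $(\ell,x)$, a measurable, history-dependent scheduler chooses a transition $\tau$ with $\ell_\tau=\ell$ and a point $z=(x,y)\in G_\tau$. Then a fork and $\xi$ are sampled. The run *terminates* when no choice is available.

The control flow graphs of [8] with bounded distributions fit this model. One conjoins a given pure invariant with the guards, splits disjunctions, and deletes the terminal self-loop. Closing a non-empty guard with strict inequalities does not affect the conditions of Section 3, which are non-strict inequalities imposed on the intersection of a guard with an open set. Neither does replacing an integer range of choices by its convex hull.

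### 2.2 Linear Expression Maps

A *linear expression map* (LEM) $\eta$ assigns to each location $\ell$ an affine function $\eta(\ell,\cdot)$ with real coefficients. For $z=(x,y)\in G_\tau$ we write $\eta(z)=\eta(\ell_\tau,x)$. The *differences* and the *drift* of $\eta$ are
$$\Delta_{\tau,j}\eta(z,\xi)=\eta(\ell_j,F_j(z,\xi))-\eta(z),\qquad D_\tau\eta(z)=\sum_jp_j\,\Delta_{\tau,j}\eta(z,\mathbb E\xi).$$
Both are linear in $\eta$ and affine in their arguments. For a finite family $H$ of LEMs, put
$$I_H=\{(\ell,x):\eta(\ell,x)<0\text{ for all }\eta\in H\},\qquad G_\tau[H]=\{z\in G_\tau:\eta(z)<0\text{ for all }\eta\in H\}.$$

### 2.3 Facts about Polyhedra

Consider an affine function whose coefficients depend affinely on some unknowns. By Farkas' lemma, its non-negativity on a fixed non-empty polyhedron is expressible by polynomially many linear constraints on the unknowns and on auxiliary multipliers [16]. We also need two further facts.

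**Lemma 1.** Let $H$ be a finite family of LEMs and $\tau$ a transition.

(a) If $G_\tau[H]=\emptyset$, then some convex combination of members of $H$ is non-negative on $G_\tau$.

(b) If $G_\tau[H]\neq\emptyset$ and an affine function $\varphi$ is non-negative on $G_\tau[H]$, then $\varphi+\sum_{\eta\in H}\lambda_\eta\eta\ge0$ on $G_\tau$ for some $\lambda_\eta\ge0$.

*Proof.* For (a), apply LP duality to the minimization of $t$ subject to $z\in G_\tau$ and $\eta(z)\le t$ for all $\eta\in H$. Its value is non-negative. For (b), the closure of the non-empty set $G_\tau[H]$ is $\{z\in G_\tau:\eta(z)\le0\text{ for all }\eta\in H\}$. Apply Farkas' lemma to this polyhedron. ∎

*Hoffman's bound* [12]. For every matrix $A$ there is a constant $K_A$ with the following property. For every $a$ such that $\{z:Az\le a\}$ is non-empty, every point $z$ is within distance $K_A\|(Az-a)^+\|$ of this set.

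## 3. Repulsing Families and Probabilistic Termination

We call $\eta$ *$(\epsilon,c)$-repulsive* at $z\in G_\tau$ if $D_\tau\eta(z)\le-\epsilon$ and $|\Delta_{\tau,j}\eta(z,\xi)|\le c$ for all forks $j$ and all $\xi\in\Xi$.

**Definition 2 (Repulsing family).** A *repulsing family* is a finite family $H$ of LEMs, with constants $0<\epsilon_\eta\le c_\eta$, such that each $\eta\in H$ is $(\epsilon_\eta,c_\eta)$-repulsive on $G_\tau[H]$ for every $\tau$. It is *globally bounded* if the bounds $|\Delta_{\tau,j}\eta|\le c_\eta$ hold on all of $G_\tau\times\Xi$, for all $\tau$ and $j$.

**Definition 3 (Certificate).** A *certificate* is a repulsing family $H$ together with an LEM $\rho$ such that $\rho\ge0$ and $D_\tau\rho\le-1$ on $G_\tau[H]$, for every $\tau$. Its *size* is $|H|$.

- It is a certificate *for the input $x_0$* if $m_{x_0}(\eta):=-\eta(\ell_0,x_0)>0$ for all $\eta\in H$. Its *exponent* is then the minimum over $\eta\in H$ of $\kappa_\eta=2\epsilon_\eta m_{x_0}(\eta)/c_\eta^2$.
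- It is a certificate *for the direction $v$* if $m^v(\eta):=\eta(\ell_0,0)-\eta(\ell_0,v)>0$ for all $\eta\in H$.

In a *lexicographic certificate*, following [3], $\rho$ is replaced by LEMs $\rho_1,\dots,\rho_n$, and each transition has a level in $\{1,\dots,n\}$. If $\tau$ has level $i$, then on $G_\tau[H]$ we require $\rho_k\ge0$ for all $k$, $D_\tau\rho_k\le0$ for $k<i$, and $D_\tau\rho_i\le-1$.

The next lemma uses the bound that Wang et al. [18] obtained for RepSMs from Hoeffding's lemma. We give a proof because our LRepSMs support one another, and because the ranking functions need not be bounded below after the last step. A related use of bounded support appears in [7].

**Lemma 2 (Soundness).** Given a certificate for $x_0$, possibly lexicographic, the run on $x_0$ terminates with probability at least $1-\sum_{\eta\in H}e^{-\kappa_\eta}$ under every scheduler.

*Proof.* Let $T$ be the first time at which the configuration is terminal or outside $I_H$. Fix $\eta\in H$ and put $\lambda=2\epsilon_\eta/c_\eta^2$. By Hoeffding's lemma, the increment $\Delta$ of $\eta$ in a step before $T$ satisfies, conditionally on the past,
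$$\mathbb E\,e^{\lambda\Delta}\le e^{-\lambda\epsilon_\eta+\lambda^2c_\eta^2/2}=1.$$
So $e^{\lambda\eta}$, stopped at $T$, is a non-negative supermartingale with initial value $e^{-\kappa_\eta}$. It reaches $[1,\infty)$ with probability at most $e^{-\kappa_\eta}$. By the union bound, it remains to show that $T<\infty$ almost surely.

Choose $C$ so that, for fixed $z$ and a fixed fork, the next value of each $\rho_i$ varies by at most $C$ over $\xi\in\Xi$. Call a choice $(\tau,z)$ *risky* if for some fork and some $i$ the next value of $\rho_i$ is negative for all $\xi\in\Xi$. A configuration in which some $\rho_i$ is negative is terminal or outside $I_H$. Hence a risky choice triggers $T$ with probability at least the least fork probability, and almost surely only finitely many risky choices precede $T$. After a choice that is not risky, all $\rho_i$ are at least $-C$.

Suppose that $\mathbb P(T=\infty)>0$. Then there are a time $k$ and a level $i$ for which the following has positive probability: $T=\infty$, no choice from time $k$ on is risky or has level below $i$, and infinitely many choices have level $i$. On the event $T>k$, follow $\rho_i+C$ from time $k$. Stop at $T$, or just before the first choice that is risky or has level below $i$. This is a non-negative supermartingale, and it loses at least $1$ in expectation at each step of level $i$. So it almost surely makes finitely many such steps, a contradiction. ∎

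A certificate is one for the direction $v$ exactly when its failure bound on $x_0+Nv$ tends to $0$ as $N\to\infty$. In that case the bound is $e^{-\Omega(N)}$, for every $x_0$.

**Remark 1 (The original rule).** A proof by [8, Theorem 2 and Corollary 1] consists of predicate maps $PI_1,\dots,PI_n$, an LRepSM $\eta_i$ for the complement of each $PI_i$, and a linear RSM supported by their conjunction. Put $H=\{\eta_1,\dots,\eta_n\}$. Within the pure invariant, $\eta_i<0$ implies $PI_i$, and the differences of $\eta_i$ are bounded everywhere. So after rescaling the RSM we have a globally bounded certificate, whatever the shapes of the $PI_i$.

The bound of [8] for one LRepSM with constants $\epsilon,c$ and initial value $-m$ is
$$e^{-\epsilon m/(c+\epsilon)^2}\,\frac{\gamma^{\lceil m/c\rceil}}{1-\gamma},\qquad\gamma=e^{-\epsilon^2/(2(c+\epsilon)^2)}.$$
Since $\epsilon\le c$ and $\gamma>1/2$, this is at least $e^{-2\epsilon m/c^2}$. Hence a proof with failure bound $p$ yields a globally bounded certificate of exponent at least $\ln(1/p)$.

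## 4. Rigidity of Repulsing Supermartingales

The conditions on a member of $H$ are imposed on the sets $G_\tau[H]$, which depend on $H$. This is the source of non-convexity. We show that a shift of $H$ reduces the dependence to one bit per transition.

**Definition 4 (Rigid family).** A repulsing family $H$ is *rigid* if, for each $\tau$, either $G_\tau[H]=\emptyset$ or every $\eta\in H$ is $(\epsilon_\eta,c_\eta)$-repulsive on the whole of $G_\tau$.

Adding non-negative constants to the members of $H$ shrinks the sets $G_\tau[H]$ and changes no difference. It therefore preserves the conditions on $H$ and on the ranking functions.

**Lemma 3.** For every repulsing family $H$ there is $K\ge0$ such that $H+K=\{\eta+K:\eta\in H\}$ is rigid, with the same constants.

*Proof.* We may assume $H\ne\emptyset$. For each $\tau$, consider the infimum of $\max_{\eta\in H}\eta(z)$ over $z\in G_\tau$. If it is finite, then $G_\tau[H+K]=\emptyset$ for all large $K$.

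Otherwise the corresponding linear program is unbounded. So $G_\tau$ has a recession direction $r$ along which every $\eta\in H$ strictly decreases. For any $z\in G_\tau$, the point $z+tr$ lies in $G_\tau[H]$ for all large $t$. The affine function $t\mapsto\Delta_{\tau,j}\eta(z+tr,\xi)$ is then bounded on a half-line, so it is constant. Thus the differences and the drift of $\eta$ at $z$ equal those at a point of $G_\tau[H]$, where $\eta$ is repulsive. ∎

On a single input the shift costs probability, so we need a shift that is independent of the family and of the input. Call an LEM $\chi$ *conserved* if all its differences vanish on all the sets $G_\tau\times\Xi$. Conserved LEMs form a linear space $V$. A rational basis of $V$ is computable in polynomial time, by finding the affine hulls of the guards and solving linear equations.

Let $P[x_0]$ be obtained from $P$ by adding to each guard the equations $\chi(z)=\chi(\ell_0,x_0)$ for $\chi$ in this basis, and deleting transitions whose guard becomes empty. On input $x_0$, the programs $P$ and $P[x_0]$ have the same runs.

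**Lemma 4.** For every program $P$ there is a constant $K_0$ with the following property. For every input $x_0$ and every globally bounded repulsing family $H$ of $P$, the family $\{\eta+K_0c_\eta:\eta\in H\}$ is rigid in $P[x_0]$, with the same constants.

*Key proof idea.* The differences of $\eta$ depend on $z$ only through a bounded projection. From any point of the guard, we can reach any other value of this projection by a move of bounded length. Such a move changes $\eta$ by $O(c_\eta)$, provided that the conserved quantities stay fixed.

*Proof.* Let $U$ be the linear space of LEMs whose differences are bounded on all the sets $G_\tau\times\Xi$, and let $\|\eta\|$ be the least such bound. This is a seminorm on $U$ with kernel $V$. Fix a complement $V'$ of $V$ in $U$. Then $\|\cdot\|$ is a norm on the finite-dimensional space $V'$. So there is $K_1$ such that every $\eta\in U$ can be written as $\chi+\eta'$, where $\chi\in V$ and $\eta'$ is $K_1\|\eta\|$-Lipschitz at each location.

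For a transition $\tau$, define a linear map $\pi_\tau$ as follows. Its components are the parts linear in $z$ of the functions $\Delta_{\tau,j}\eta$, where $j$ ranges over the forks and $\eta$ over a basis of $U$. The set $\pi_\tau(G_\tau)$ is bounded. Moreover, every $\eta\in U$ has the same differences at any two points with the same image under $\pi_\tau$.

Let $G'_\tau$ be the guard of $\tau$ in $P[x_0]$, and let $z,z'\in G'_\tau$. Consider the system
$$z''\in G'_\tau,\qquad\pi_\tau(z'')=\pi_\tau(z').$$
Its matrix depends neither on $x_0$ nor on $z'$, and $z'$ is a solution. The point $z$ violates only the last equations, and by at most the diameter of $\pi_\tau(G_\tau)$. By Hoffman's bound there is a solution with $\|z''-z\|\le K_2$, where $K_2$ depends only on $P$. Conserved LEMs take equal values at $z$ and $z''$. With $K_0=K_1K_2$ we therefore have
$$\eta(z'')\le\eta(z)+K_0c_\eta\qquad\text{for all }\eta\in H.$$

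Now suppose that all the shifted members are negative at some $z\in G'_\tau$, and let $z'\in G'_\tau$ be arbitrary. Then $z''\in G_\tau[H]$. So every $\eta\in H$ is repulsive at $z''$, and hence at $z'$. ∎

## 5. Computational Results

### 5.1 Synthesis of Rigid Families

Fix a rational linear functional $m$ on LEMs, such as $m_{x_0}$ or $m^v$. Fix also a convex cone $\mathcal Q\subseteq\{(\epsilon,c,\mu):0\le\epsilon\le c\}$, given by finitely many rational generators. A *$\mathcal Q$-family* is a repulsing family with $(\epsilon_\eta,c_\eta,m(\eta))\in\mathcal Q$ for every member.

For $S\subseteq\mathcal T$, let $\mathcal C(S)$ be the set of triples $(\eta,\epsilon,c)$ such that $(\epsilon,c,m(\eta))\in\mathcal Q$ and $\eta$ is $(\epsilon,c)$-repulsive on the whole of $G_\tau$ for every $\tau\in S$. This is a convex cone, and it shrinks as $S$ grows. By Farkas' lemma it has a linear description of polynomial size. A triple is *strict* if $\epsilon>0$.

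We say that $S$ *excludes* $\tau$ if some strict triple in $\mathcal C(S)$ has $\eta\ge0$ on $G_\tau$. After normalizing to $\epsilon=1$, this is an LP feasibility problem. The set $S$ is *closed* if it excludes every transition outside $S$.

**Lemma 5.** There is a least closed set $S^*$, and it is computable in polynomial time.

*Proof.* Start with $S=\emptyset$. While some $\tau\notin S$ is not excluded by $S$, add it to $S$. The result is closed.

Let $S'$ be any closed set, and suppose that $S\subseteq S'$ at some stage. Every $\tau\notin S'$ is excluded by $S'$, hence by $S$, and so it is not added. Thus $S\subseteq S'$ throughout. ∎

**Example 1.** In the motivating example, take $m=m^v$ with $v=(1,1,1)$, and $\mathcal Q=\{0\le\epsilon\le c,\ \epsilon\le\mu\}$. The guard of the `then` branch contains the ray of inputs, so this branch cannot be excluded. After it is added, $-x$ and $-y$ exclude the two transitions of the `skip` branch. Hence $S^*$ consists of the `then` branch alone.

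An *obligation* is a pair $(\tau,\varphi)$, where $\varphi$ is an affine function of $z$. A family $H$ *discharges* it if $\varphi\ge0$ on $G_\tau[H]$.

**Lemma 6.** For finitely many obligations $(\tau_i,\varphi_i)$, the following are equivalent.

(i) Some rigid $\mathcal Q$-family discharges all of them.

(ii) For each $i$ with $\tau_i\in S^*$ there is a triple $(\eta_i,\epsilon_i,c_i)\in\mathcal C(S^*)$, either strict or zero, such that $\varphi_i+\eta_i\ge0$ on $G_{\tau_i}$.

*Proof.* Assume (i) for a family $H$, and put $S_H=\{\tau:G_\tau[H]\neq\emptyset\}$. By rigidity, the members of $H$ are strict triples of $\mathcal C(S_H)$. By Lemma 1(a), each $\tau\notin S_H$ is excluded by a convex combination of them. So $S_H$ is closed, which gives $S^*\subseteq S_H$. In particular, the members of $H$ belong to $\mathcal C(S^*)$.

If $\tau_i\in S^*$, then $G_{\tau_i}[H]\neq\emptyset$. By Lemma 1(b), some non-negative combination $\eta_i$ of the members satisfies $\varphi_i+\eta_i\ge0$ on $G_{\tau_i}$. The same combination of the triples is strict or zero.

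Assume (ii). Let $H$ consist of the strict triples in (ii) and one excluding triple of $\mathcal C(S^*)$ for each $\tau\notin S^*$. For $\tau\notin S^*$ we have $G_\tau[H]=\emptyset$. For $\tau\in S^*$, all members are repulsive on $G_\tau$. So $H$ is a rigid $\mathcal Q$-family. Finally, if $\tau_i\in S^*$, then $\varphi_i\ge-\eta_i\ge0$ on $G_{\tau_i}[H]$. ∎

Since each obligation has its own $\eta_i$, the Farkas multipliers are absorbed into the cone. The only non-convex condition left is "strict or zero".

**Theorem 1.** Let the coefficients of finitely many obligations be rational affine functions of an unknown vector $u$. Given these obligations, $P$, $m$ and $\mathcal Q$, one can decide in polynomial time whether there are $u$ and a rigid $\mathcal Q$-family that discharges them all. If so, rational ones can be computed. The family has one member for each transition outside $S^*$, and at most one for each obligation on a transition in $S^*$.

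*Proof.* Compute $S^*$, and let $J_0=\{i:\tau_i\in S^*\}$. For $J\subseteq J_0$, let $\mathcal L_J$ be the following linear system in $u$ and the triples $(\eta_i,\epsilon_i,c_i)$, $i\in J_0$:

- the triple lies in $\mathcal C(S^*)$ if $i\in J$, and is zero otherwise;
- $\varphi_i+\eta_i\ge0$ on $G_{\tau_i}$, for all $i\in J_0$.

Start with $J=J_0$ and repeat these steps.

1. If $\mathcal L_J$ is infeasible, reject.
2. If there is $i\in J$ such that no solution of $\mathcal L_J$ has $\epsilon_i>0$, remove $i$ from $J$ and return to step 1.
3. Otherwise take, for each $i\in J$, a solution with $\epsilon_i>0$, and output their average. If $J=\emptyset$, output any solution.

This solves polynomially many linear programs of polynomial size. An output satisfies Lemma 6(ii), and the proof of that lemma builds the family.

Conversely, suppose that some $u$ and some triples satisfy Lemma 6(ii). They solve $\mathcal L_{J_0}$. If they solve $\mathcal L_J$ and step 2 removes $i$, then their $i$-th triple is not strict. It is therefore zero, and they solve $\mathcal L_{J\setminus\{i\}}$. So the algorithm does not reject. ∎

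To search for certificates, let $u$ be the coefficients of $\rho$. Take the two obligations $(\tau,\rho)$ and $(\tau,-D_\tau\rho-1)$ for each $\tau$. Theorem 1 then finds a certificate with a rigid $\mathcal Q$-family whenever one exists, and its size is at most $2|\mathcal T|$.

### 5.2 Rays of Inputs

**Theorem 2.** Given a program and a rational direction $v$, one can decide in polynomial time whether there is a certificate for $v$ of any size. If there is, one can compute a rational certificate of size at most $2|\mathcal T|$.

*Proof.* Apply Theorem 1 with $m=m^v$ and $\mathcal Q=\{0\le\epsilon\le c,\ \epsilon\le\mu\}$. Any output is a certificate for $v$.

Conversely, take a certificate for $v$. By Lemma 3 we can make its family rigid, and the shift does not change $m^v$. Replacing each $\epsilon_\eta$ by $\min(\epsilon_\eta,m^v(\eta))$ makes it a $\mathcal Q$-family. So the algorithm succeeds. ∎

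### 5.3 Single Inputs

**Theorem 3.** There is an algorithm that takes a program $P$, a rational input $x_0$ and positive integers $\kappa,b$, and runs in time polynomial in $\kappa$, $b$ and the sizes of $P$ and $x_0$. It either fails or returns a certificate of $P[x_0]$ for $x_0$, of size at most $2|\mathcal T|$ and exponent at least $\kappa$.

For each $P$ there is a constant $K$, independent of $x_0$, $\kappa$ and $b$, with the following property. The algorithm succeeds whenever $P$ has a globally bounded certificate for $x_0$, of any size, with exponent at least $\kappa+K$ and with $\epsilon_\eta/c_\eta\ge2^{-b}$ for all members.

*Proof.* Put $\theta_j=(1+1/\kappa)^{-j}$ for $0\le j\le\kappa b$, so that $\theta_{\kappa b}\le2^{-b}$. Let $\mathcal Q$ be generated by $(0,0,1)$ and the vectors $(\theta_j,1,\kappa/(2\theta_j))$. Apply Theorem 1 to $P[x_0]$ with $m=m_{x_0}$.

The set $\{(\epsilon,c,\mu)\ge0:2\epsilon\mu\ge\kappa c^2\}$ is a convex cone, because the geometric mean is concave. It contains the generators of $\mathcal Q$. So any output is a certificate for $x_0$ with exponent at least $\kappa$.

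Put $K=2K_0+1$, with $K_0$ from Lemma 4. Take a certificate as in the statement, and rescale its members so that all $c_\eta=1$. Adding $K_0$ to each member gives a certificate of $P[x_0]$ whose family is rigid. Since $\epsilon_\eta\le1$, each shifted member $\eta$ satisfies
$$2\epsilon_\eta m(\eta)\ge\kappa+K-2K_0=(1+1/\kappa)\,\kappa.$$
Choose $j$ with $\theta_j\le\epsilon_\eta\le(1+1/\kappa)\theta_j$. Then $m(\eta)\ge\kappa/(2\theta_j)$. Lowering $\epsilon_\eta$ to $\theta_j$ therefore gives a rigid $\mathcal Q$-family, and the algorithm succeeds. ∎

**Corollary 1.** For each program $P$ there is a constant $C_P$ with the following property. Suppose the rule of [8] proves a failure bound $p\in(0,1)$ on a rational input $x_0$, using LRepSMs with $\epsilon/c\ge2^{-b}$. Then from $P$, $x_0$, $b$ and $\lceil\ln(1/p)\rceil$ one can compute a valid failure bound of at most $C_P\,p$. The time is polynomial in $b$, $\log(1/p)$ and the sizes of $P$ and $x_0$.

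*Proof.* Run Theorem 3 for $\kappa=1,\dots,\lceil\ln(1/p)\rceil$. Return the least of $1$ and the bounds $2|\mathcal T|e^{-\kappa}$ of the successful runs. This is valid by Lemma 2.

By Remark 1, the run with $\kappa=\lfloor\ln(1/p)-K\rfloor$ succeeds if this number is positive. If it is not positive, then $e^{K+1}p>1$. So $C_P=2|\mathcal T|e^{K+1}$ suffices. ∎

The algorithm does not need to know $K$.

### 5.4 Lexicographic Ranking Supermartingales

**Corollary 2.** Theorems 2 and 3 hold for lexicographic certificates, with the size bound $2|\mathcal T|^2$.

*Proof.* The reductions to rigid $\mathcal Q$-families are unchanged. We then follow the greedy scheme of [3]. Start with $R=\mathcal T$. In round $i$, use Theorem 1 to look for a transition $\tau\in R$, an LEM $\rho_i$ and a rigid $\mathcal Q$-family that discharges three kinds of obligations:

- $\rho_i\ge0$ on all transitions;
- $D_{\tau'}\rho_i\le0$ for $\tau'\in R\setminus\{\tau\}$;
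- $D_\tau\rho_i\le-1$.

Give $\tau$ level $i$ and remove it from $R$. A union of rigid $\mathcal Q$-families is again one, so emptying $R$ yields a lexicographic certificate.

If a lexicographic certificate with a rigid $\mathcal Q$-family exists, no round fails. Indeed, take a transition of $R$ whose level in that certificate is least, together with the component of that level. ∎

## 6. Lower Bounds

The programs in this section have one location, one fork per transition, no sampling and no choice variables.

### 6.1 One Repulsing Supermartingale

Globally bounded certificates of size one correspond to the synthesis problem of [8, Section 7]. In our program model, the reduction to the existential theory of the reals given there is optimal.

**Theorem 4.** Deciding whether there is a certificate of size at most one is $\exists\mathbb R$-complete, both for a given input and for a given direction. Hardness holds even when all transitions add the same constant vector, so that all differences are globally bounded.

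*Key proof idea.* If a guard is a plane, then the RSM and the LRepSM must be linearly dependent on it. Such dependencies express multiplication.

*Proof.* For membership, the case $H=\emptyset$ is a linear program. For $H=\{\eta\}$, each condition has the form "$\varphi\ge0$ on $G_\tau[H]$". By Lemma 1, this holds if and only if $\eta\ge0$ on $G_\tau$ or $\varphi+\lambda\eta\ge0$ on $G_\tau$ for some $\lambda\ge0$. Farkas' lemma turns this into an existential formula of polynomial size.

For hardness, take a system of equations of the forms $s_i=1$, $s_i+s_j=s_k$ and $s_is_j=s_k$ in real unknowns $s_1,\dots,s_n$. Solvability of such systems is $\exists\mathbb R$-complete (see [14]). Let $e,f,e_1,\dots,e_n,f_1,\dots,f_n$ be the standard basis of $\mathbb R^{2n+2}$. Form the following pairs of vectors:

- $(e,e_i)$, $(e+f,e_i+f_i)$ and $(e-f,e_i-f_i)$, for each $i$;
- $(e+f,e_i+f)$, for each equation $s_i=1$;
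- $(e+f,e_i+e_j+f_k)$, for each equation $s_i+s_j=s_k$;
- $(e+f_j,e_i+f_k)$, for each equation $s_is_j=s_k$.

Each pair gives a transition whose guard is the linear span of the pair and whose update is $x:=x+f$. The input, or the direction, is $e$.

Suppose that $(H,\rho)$ is a certificate with $|H|\le1$. If $H$ were empty, $\rho$ would be non-negative, hence constant, on every guard. Then $\rho(e+f)=\rho(0)=\rho(e)$, which contradicts the ranking condition. So $H=\{\eta\}$.

Let $\Phi:\mathbb R^{2n+2}\to\mathbb R^2$ be the linear part of $(\eta,\rho)$. Some multiple of $e$ lies in $I_H$ and in a guard, so both coordinates of $\Phi(f)$ are negative. No guard contains a vector $x$ with both coordinates of $\Phi(x)$ negative, since a large multiple of $x$ would have $\eta<0$ and $\rho<0$. So $\Phi$ maps each guard to a subspace that misses $\Phi(f)$. In particular, it maps each pair to linearly dependent vectors.

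The vectors $\Phi(e)$ and $\Phi(f)$ are independent, since otherwise $\Phi(e)$ or $\Phi(e+f)$ would be a non-zero multiple of $\Phi(f)$. Use them as a basis of $\mathbb R^2$. The first three pairs for $i$ give $\Phi(e_i)=(s_i,0)$ and $\Phi(f_i)=(0,s_i)$ for some real $s_i$. The other pairs then say that $s_1,\dots,s_n$ solve the system.

Conversely, take a solution. Define linear functions $(X,Y)$ by
$$e\mapsto(1,0),\qquad f\mapsto(0,1),\qquad e_i\mapsto(s_i,0),\qquad f_i\mapsto(0,s_i).$$
On each guard, $Y=\sigma X$ for some real $\sigma$. Choose $\delta>0$ with $\delta|\sigma|<1$ for all guards, and put
$$\eta=-X-\delta Y,\qquad\rho=X/\delta-Y.$$
Each step lowers $\eta$ by $\delta$ and $\rho$ by $1$, and $\eta(Ne)=-N$. On a guard, $\eta<0$ implies $X>0$, and so $\rho=(1/\delta-\sigma)X>0$. Thus we have a certificate for both the input $e$ and the direction $e$. ∎

### 6.2 Exact Synthesis for a Single Input

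Theorem 3 says nothing about certificates of small exponent. If these are included, the problem becomes undecidable.

**Theorem 5.** It is undecidable whether a program has a certificate for a given input. This holds even for programs with eight variables and bounded guards, in which every LEM has globally bounded differences.

*Key proof idea.* We start from Monniaux's rewinding construction for polyhedral invariants [15]. Certificates impose two further requirements. The invariant must be mapped into its own interior, which we arrange in Lemma 7. Also, each defining function must decrease. We arrange this by letting the program *add* the successor of a point to its state, instead of moving to it.

Let $\mathcal M$ be a deterministic two-counter machine with states $1,\dots,n$, started with zero counters. If after $j$ steps it is in state $q$ with counter values $k_1,k_2$, we put
$$z_j=(q,2^{-k_1},2^{-k_2},2^{-j},4^{-j})\in W=[1,n]\times[0,1]^4.$$
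We write $a,b$ for the last two coordinates of a point $z\in\mathbb R^5$.

The machine is described by pairwise disjoint polytopes $C_i\subseteq W$ and affine maps $F_i$. Each $C_i$ fixes a non-halting state, and may require a counter coordinate to equal $1$ or to be at most $1/2$. The map $F_i$ sets the state, may halve or double a counter coordinate, and sends $(a,b)$ to $(a/2,b/4)$.

On points $w=(z,\alpha,\beta)\in\mathbb R^7$ we define two kinds of *steps*:

- *machine steps*, with guard $z\in C_i$, $\alpha=\beta=1$, and map $w\mapsto(F_i(z),a,b)$;
- a *rewinding step*, with guard $z\in W$, $\alpha\in[0,\frac12]$, $\beta\in[0,1]$, and map $w\mapsto(z,2\alpha,4\beta)$.

Put $w_0=(z_0,1,1)$ and $B=\{(z,1,1):z\in W,\ a=0\}$. One machine step and $j$ rewinding steps lead from $(z_j,1,1)$ to $(z_{j+1},1,1)$. So if $\mathcal M$ does not halt, the points reachable from $w_0$ come arbitrarily close to $B$.

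**Lemma 7.** If $\mathcal M$ halts, there is a finite set $\Gamma$ of affine functions on $\mathbb R^7$ with the following properties. The set $Q=\{w:\gamma(w)\le0\text{ for all }\gamma\in\Gamma\}$ is disjoint from $B$. Every $\gamma\in\Gamma$ is strictly negative at $w_0$ and at every point obtained from a point of $Q$ by one step.

*Proof.* Let the run be $z_0,\dots,z_t$. The indices $s,j$ range over $0,\dots,t$, and $|\cdot|$ is the maximum norm. Put
$$g_s(\alpha,\beta)=4^s\beta-2^{s+1}\alpha+1,\qquad\psi(\alpha,\beta)=3\cdot4^t\beta-2^{t+1}\alpha,$$
and write $g_s(z)$ and $\psi(z)$ for their values at $(a,b)$. Then $g_s(z_j)=(2^{s-j}-1)^2$ and $\psi(z_j)\ge1$. Moreover,
$$g_s(2\alpha,4\beta)=g_{s+1}(\alpha,\beta)\ \text{ for }s<t,\qquad g_t(2\alpha,4\beta)=g_t(\alpha,\beta)+\psi(\alpha,\beta).\tag{1}$$

*Constants.* Choose $r\in(0,1)$ so that on the cube of radius $r$ around each $z_j$ we have $a>0$, $\psi>1/2$, and $g_s\ge1/8$ for $s\ne j$. Put $A=8(1+\max_{j,s}|z_j-z_s|)$. Since $g_s(z_s)=0$, there is $A'>0$ with
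$$|z-z_s|-Ag_s(z)\le A'|z-z_s|\qquad\text{for all }z\text{ and }s.$$
Choose $\Lambda>0$ such that, for all $i$ and all $z\in C_i$,
$$|F_i(z)-z_{s+1}|\le\Lambda|z-z_s|\ \text{ for }s<t,\qquad|F_i(z)-z_0|+1\le\Lambda|z-z_t|.\tag{2}$$
Such a $\Lambda$ exists. If $z_s\in C_i$, then $s<t$ and $F_i(z_s)=z_{s+1}$. Otherwise $z_s$ has positive distance from the compact set $C_i$. Finally, put $r_{t+1}=1$, and choose radii $r_t,\dots,r_0\in(0,r]$ with $\Lambda A'r_s\le r_{s+1}/2$.

*A polytope around the run.* Let $Z$ be the convex hull of the cubes of radius $r_j$ around $z_j$. For $z\in Z$ and every $s$,
$$|z-z_s|\le Ag_s(z)+A'r_s.\tag{3}$$
Indeed, by convexity it suffices to check this on each cube. On cube $s$ it follows from the choice of $A'$, and on the others from the choice of $A$.

Describe $Z$ by finitely many inequalities $h\le0$, where each $h$ is affine with Lipschitz constant exactly $1$. Then $h(z_j)\le-r_j$. Put $M=\Lambda A$. By (2) and (3), for $z\in Z\cap C_i$ and every $s$,
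$$h(F_i(z))\le\Lambda|z-z_s|-r_{s+1}\le Mg_s(z)-r_{s+1}/2.\tag{4}$$

*The invariant.* Choose $\delta\in(0,M]$ with $\delta t<r_{s+1}/2$ for all $s$. Let $\Gamma$ consist of $\frac12-\psi(\alpha,\beta)$ and the functions
$$\gamma_{h,s}(z,\alpha,\beta)=h(z)-Mg_s(\alpha,\beta)+\delta s.$$
All of them are negative at $w_0$, because $g_s(1,1)\ge s$. If $(z,1,1)\in Q$, then the constraints with $s=0$ give $z\in Z$. Since $a>0$ on $Z$, the set $Q$ misses $B$. Since $\psi>1/2$ on $Z$, inequality (4) shows that all of $\Gamma$ is negative after a machine step from $Q$.

Now let a rewinding step take $w\in Q$ to $w'$. As $\alpha\ge0$, we have $\psi(2\alpha,4\beta)\ge4\psi(\alpha,\beta)\ge2$. By (1),
$$\gamma_{h,s}(w')=\gamma_{h,s+1}(w)-\delta<0\ \text{ for }s<t,\qquad\gamma_{h,t}(w')=\gamma_{h,t}(w)-M\psi(\alpha,\beta)<0.\qquad∎$$

*Proof of Theorem 5.* The program $P_{\mathcal M}$ has variables $(\mu,w)\in\mathbb R\times\mathbb R^7$, input $(0,0)$, and the following transitions:

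- a start transition, with guard $(\mu,w)=(0,0)$, which adds $(1,w_0)$ to the state;
- for each step with guard $G$ and map $f$, a transition with guard $\mu=1$, $w\in G$, which adds $(1,f(w))$;
- an idle transition, with guard $\mu=1$, $w\in B$, which changes nothing.

We show that a certificate exists if and only if $\mathcal M$ halts.

Suppose that $\mathcal M$ halts. The guards are compact, so the negative values in Lemma 7 are all at most $-2\epsilon$ for some $\epsilon>0$. For $\gamma\in\Gamma$, let $\hat\gamma$ be the linear function with $\hat\gamma(1,w)=\gamma(w)$, and put
$$\eta_\gamma(\mu,w)=\hat\gamma(\mu,w)+\epsilon(\mu-1).$$
Then $\eta_\gamma(0,0)=-\epsilon$ and $\eta_\gamma(1,w)=\gamma(w)$. Let $H=\{\eta_\gamma:\gamma\in\Gamma\}$. The idle transition is disabled in $I_H$. Any other transition taken in $I_H$ adds a vector $(1,w')$ with $\gamma(w')\le-2\epsilon$ for all $\gamma$, so it lowers every $\eta_\gamma$ by at least $\epsilon$. Thus $H$ and $\rho=1-\mu$ form a certificate.

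Conversely, let $(H,\rho)$ be a certificate. We claim that $\eta(1,w)\le\eta(0,0)<0$ for every $\eta\in H$ and every $w$ reachable from $w_0$ by steps. Indeed, $\eta(1,w)-\eta(0,0)$ is the change in $\eta$ caused by adding $(1,w)$. By induction on the number of steps, some transition enabled in $I_H$ adds this vector, so the change is negative.

If $\mathcal M$ does not halt, such points $w$ come arbitrarily close to $B$. Since $H$ is finite, $I_H$ then contains a point $(1,w)$ with $w\in B$. The idle transition is enabled there and does not decrease $\rho$, a contradiction. ∎

Theorem 2 thus depends on differences being bounded on both sides.

**Corollary 3.** Replace $|\Delta_{\tau,j}\eta|\le c$ by $\Delta_{\tau,j}\eta\le c$ in the definition of a repulsing family. Then the existence of a certificate is undecidable, both for a given input and for a given direction.

*Proof.* The guards of $P_{\mathcal M}$ are bounded, so the change does not affect Theorem 5. For directions, add a variable $\nu$ that is never modified. Replace each guard $G$ by $\{(\nu,x):\nu\ge1,\ x\in\nu G\}$ and each update $F(x)$ by $\nu F(x/\nu)$. These are again polyhedra and affine maps. Take the direction $(1,0)$.

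Given a certificate of $P_{\mathcal M}$, replace each of its LEMs $\zeta$ by $\nu\,\zeta(x/\nu)$. This multiplies all values and differences by $\nu\ge1$, so it gives a certificate for the direction in the relaxed sense.

Conversely, given such a certificate, choose $N\ge1$ so that all members of $H$ are negative at $(N,0)$. Replacing each LEM $\zeta$ by $x\mapsto\zeta(N,Nx)$ gives a certificate of $P_{\mathcal M}$. ∎

## 7. Related Work

*Probabilistic programs.* Stochastic invariants, RepSMs and their joint synthesis with an RSM are due to [8]. Takisaka et al. [17] compare RepSMs with non-negative supermartingales and give synthesis algorithms for reachability bounds. Wang et al. [18] sharpen the bound of [8], and give a complete method, based on convex programming, for exponential upper bounds in affine programs. In both works the set to be avoided is part of the input, whereas we must find it together with the RSM.

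Chatterjee et al. [6] and Abate et al. [2] synthesize the invariant together with the other parts of the certificate, from affine or polynomial templates, by non-linear constraint solving. Complete and approximately complete proof rules are studied in [1, 2, 6, 13]. Those results concern the existence of unrestricted certificates. Ours concern the narrower class of LRepSMs with bounded differences, for which we obtain polynomial running time and guarantees against certificates of every size.

*Non-probabilistic programs.* The closest algorithmic idea is due to Heizmann et al. [11]. For lasso programs with one non-decreasing linear supporting invariant, they absorb the Farkas multiplier into the invariant and obtain linear constraints. Lemma 6 uses the same principle. Their invariant is non-decreasing on the whole loop relation by definition. For us the analogous property is the conclusion of Lemmas 3 and 4, and the transitions on which it holds must be discovered.

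The iteration in Lemma 5 is in the style of Houdini [9]. The maximal-support step in Theorem 1 is familiar from continuous Petri nets [10]. Theorem 4 is a variant of the classical encoding of arithmetic by incidences (see [14]). In Theorem 5, the rewinding step and invariants of the form $h\le Mg_s$ are taken from Monniaux [15]. We add the bounded encoding, the strict form in Lemma 7, and the passage to decreasing functions.

## 8. Conclusion and Future Work

Bounded differences were imposed on RepSMs in order to apply a concentration inequality. We have shown that they also make linear RepSMs rigid, which turns the search for a stochastic invariant into a sequence of linear programs. The search is exact for rays of inputs. On a single input it loses a program-dependent factor against globally bounded certificates of a given precision.

We have not implemented the algorithms, and we have not estimated the constant of Lemma 4. It would be useful to know how large that constant is for natural programs. Another question is whether polynomial RepSMs with bounded differences are rigid in a similar sense.
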